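# Bootstrap Inference with Mini-batch SGD at an Atom: Doubled Bias and an Arithmetic Threshold for Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Liu, Chen and Shang (2023) apply their mini-batch stochastic gradient descent (SGD) to zero-inflated electricity data, several point estimates fall outside their own bootstrap intervals. We ask what this algorithm does when the target quantile is an atom. For $\phi$-mixing data, we show that the error is dominated by a bias of the order of the learning rate and that the bootstrap doubles this bias. With probability tending to one, the percentile interval contains neither the parameter nor the estimate. The basic bootstrap interval cancels the bias. For independent zero-inflated data, we determine its coverage through a central limit theorem whose rate depends on the Diophantine type of the mass $p$ of the atom. With batch sizes $\lfloor t^\beta\rfloor$, the coverage tends to zero if $\beta<1/3$. If $1/3<\beta<1/2$, it tends to zero for rational $p$, and it tends to one if and only if $q^2\operatorname{dist}(qp,\mathbb Z)\to\infty$. The threshold is thus at irrationality exponent three.

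## 1 Introduction

Our subject is the estimation of the quantile

$$\theta^*=\operatorname*{argmin}_{\theta\in\Theta}\ \mathbb E\big[(Y-\theta)(\tau-1\{Y\le\theta\})\big]$$

from a stationary stream $Y_1,Y_2,\dots$ with distribution function $F$. Liu, Chen and Shang (2023) run two SGD trajectories on alternate blocks of growing size and average them. They obtain confidence intervals from the percentiles of randomly reweighted copies of the algorithm.

Their Table 2 has a curious feature. For two responses that are mostly zero, none of the six intervals for the median contains zero, and four exclude the point estimate itself. For instance, the estimate $0.0031$ comes with the interval $(0.0037,0.0054)$. Their theorems require a twice differentiable objective and do not cover this case. What do the estimator and its bootstrap do when $\theta^*$ is an atom, and when does a bootstrap interval cover it?

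### 1.1 Related Works

Averaged SGD is asymptotically normal in regular problems (Polyak and Juditsky, 1992). Its multiplier bootstrap is due to Fang, Xu and Yang (2018), and Sheshukova et al. (2025) give error bounds for smooth objectives. For quantiles, Wei et al. (2025) analyze constant-step SGD as a Markov chain on a lattice. Li, Lei and Wu (2026) compute a bias of the order of the learning rate under dependence. They assume a positive density, and their bias is of smaller order than the standard error.

Less is known at a kink. Kersting (1977) and Lim (2011) study the last iterate, which can converge at rate $1/t$. The nonsmooth central limit theory of Davis, Drusvyatskiy and Jiang (2024) describes root-$t$ fluctuations along an active manifold, which here is a single point. Jentsch and Leucht (2016) study the bootstrap for sample quantiles of discrete data. We know of no earlier nondegenerate limit law for averaged SGD, or for its bootstrap, at an atom.

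Several ideas in our proofs have earlier sources. We use the independent blocks of Yu (1994) and the invariant law of the oscillating random walk (Borovkov, 1980; Vysotsky, 2024). Diophantine effects for random walks on the circle are studied by Berkes and Borda (2023). The mechanism behind the auxiliary Lemma S.7 appears in Gorodetski and Kleptsyn (2016). The bias cancellation is akin to Richardson–Romberg extrapolation (Dieuleveut, Durmus and Bach, 2020).

**Notation:** We write $\{x\}$ for the fractional part of $x$, $\|x\|$ for its distance to $\mathbb Z$, and $e(x)=e^{2\pi ix}$. The $L^2$ norm is $\|\cdot\|_2$, and $\|f\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. Constants in $\lesssim$ and $\asymp$ may depend on the model and the tuning parameters. The symbol $\Rightarrow$ denotes convergence in distribution.

### 1.2 Challenges and Contributions

At an atom there is no Hessian around which to linearize. Measured in units of the learning rate, the iterate follows a rotation of a circle, perturbed by noise that vanishes as the batches grow. The bootstrap iterate instead follows a rapidly mixing random walk, so the two need separate limit theories. We obtain three results.

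(i) We identify the bias of the estimator and prove a conditional central limit theorem for the bootstrap, centered at twice that bias. Both hold for $\phi$-mixing data.

(ii) For independent zero-inflated data, we prove a central limit theorem for the estimator. Its variance combines resonances of the rotation with an effect of the integer-valued batch counts.

(iii) In the same setting, we give necessary and sufficient arithmetic conditions for the coverage of the basic interval.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 returns to the electricity data. Proofs are in the Supplement.

## 2 Mini-batch SGD for a Quantile via Block Sampling

Let $B_t=\lfloor t^\beta\rfloor$ and $\gamma_t=c_0(t+c_1)^{-\rho}$, with $c_0>0$ and $c_1\ge0$. Cut the stream into consecutive blocks $I_1^a,I_1^b,I_2^a,I_2^b,\dots$ with $|I_t^k|=B_t$. Let $\widehat F_t^k$ be the empirical distribution function of block $I_t^k$. From deterministic initial values, compute for $k=a,b$

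$$\theta_t^k=\Pi\big[\theta_{t-1}^k-\gamma_t(\widehat F_t^k(\theta^k_{t-1})-\tau)\big],\qquad \theta_t^{*k}=\Pi\big[\theta_{t-1}^{*k}-\gamma_tV_t(\widehat F_t^k(\theta^{*k}_{t-1})-\tau)\big].$$

Here $\Pi$ is the projection onto $\Theta$. As in the experiments of Liu, Chen and Shang, the $V_t$ are i.i.d. $\mathrm{Exp}(1)$, independent of the data and shared by both trajectories. With $n_T=2\sum_{t\le T}B_t$, put

$$\bar\theta_T=\frac1{n_T}\sum_{t\le T}B_t(\theta_t^a+\theta_t^b),\qquad \bar\theta_T^*=\frac1{n_T}\sum_{t\le T}B_t(\theta_t^{*a}+\theta_t^{*b}).$$

Let $q_-^*$ and $q_+^*$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $\bar\theta_T^*$ given the data. The *percentile interval* is $[q_-^*,q_+^*]$, and the *basic interval* is $[2\bar\theta_T-q_+^*,\,2\bar\theta_T-q_-^*]$. Finally, set

$$u=\tau-F(\theta^*-),\qquad d=F(\theta^*)-\tau,\qquad p=u+d=\mathbb P(Y=\theta^*).$$

**Example 1** (Counts). If $Y$ is integer valued, then for all but countably many $\tau$ the quantile is an isolated atom with $u,d>0$ and $u\ne d$.

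**Example 2** (Zero-inflated median). Let $Y\in\{0,1,2,\dots\}$, $\tau=1/2$ and $\mathbb P(Y=0)=p\in(1/2,1)$. Then $\theta^*=0$ and $u-d=1-p$.

## 3 Asymptotic Theory

### 3.1 Bias

**Assumption 1.**

(i) The stream is stationary and $\phi$-mixing, with $\sum_t\phi^{1/2}(t)<\infty$ and $\sum_t\phi(B_t)<\infty$.

(ii) $\Theta$ is a compact interval with $\theta^*$ in its interior. Moreover $u,d>0$, $u\ne d$, and $\mathbb P(0<|Y-\theta^*|<\delta)=0$ for some $\delta>0$.

(iii) The long-run variances $\sigma_-^2$ of $1\{Y_i<\theta^*\}$ and $\sigma_+^2$ of $1\{Y_i\le\theta^*\}$ are not both zero.

**Assumption 2.** $0<\beta<1/2$ and $0<\rho<\min(1/2+\beta,\ 1-\beta/2)$.

The bound on $\rho$ keeps the early iterations from dominating the fluctuations. For the recommended value $\rho=2/3$, every $\beta\in(1/6,1/2)$ is allowed.

Let $\hat u_B$ and $\hat d_B$ be the empirical versions of $u$ and $d$ on a block of length $B$. With $w_t=B_t\gamma_t$, define

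$$\mu_B=\frac{\mathbb E\hat u_B^2-\mathbb E\hat d_B^2}{2p},\qquad b_T=\frac2{n_T}\sum_{t\le T}w_t\mu_{B_t},\qquad \bar\gamma_T=\frac2{n_T}\sum_{t\le T}w_t.$$

Then $\bar\gamma_T\asymp\gamma_T$ and $b_T\sim(u-d)\bar\gamma_T/2$.

**Theorem 1.** *Under Assumptions 1 and 2, $(\bar\theta_T-\theta^*)/\bar\gamma_T\to(u-d)/2$ in probability.*

### 3.2 Asymptotic Normality

We next describe the fluctuations around the bias when the atom is the smallest possible value.

**Assumption 3.** The $Y_i$ are independent, $F(\theta^*-)=0$, $\tau$ is rational, and $\chi:=\rho(u-d)/(2\beta)$ is not an integer.

In Example 2 with $\rho=2/3$ and $\beta>1/6$, the last condition is automatic because $0<\chi<1$. Put $\kappa=p/\tau$ and

$$v(B)=\sum_{k\ge1}\frac{B}{B^2\|k\kappa\|^2+k^4},\qquad \bar v_T=\frac{\sum_{t\le T}w_t^2v(B_t)}{\sum_{t\le T}w_t^2},\qquad \tilde s_T=\gamma_TT^{\beta-1}\log^2T.$$

**Theorem 2.** *Under Assumptions 1–3, there is a deterministic sequence $s_T>0$ with*

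$$s_T^2\asymp\gamma_T^2\Big(\frac{\bar v_T}{T}+\frac1{B_T^3}\Big)$$

*such that $\bar\theta_T-\theta^*-b_T=O_P(s_T+\tilde s_T)$, and*

$$\frac{\bar\theta_T-\theta^*-b_T}{s_T}\Rightarrow N(0,1)$$

*along every subsequence on which $\tilde s_T/s_T\to0$. In particular, the whole sequence converges if $\beta<3/7$ or if $p$ is rational.*

The first term of the variance comes from resonances. The second arises because, while the batch size stays equal to $B$, the rescaled iterate is confined to a slowly moving grid with mesh of order $1/B$. Lemma S.2 gives

$$\frac{s_T^2}{\gamma_T^2}\asymp T^{-3\beta}+\begin{cases}T^{-1+\beta}&\text{if $p$ is rational},\\ T^{-1-\beta/3}&\text{if }\inf_{q\ge1}q\|qp\|>0.\end{cases}$$

### 3.3 Bootstrap Inference

The limit law of the bootstrap involves no arithmetic. Define

$$\sigma_*^2=u^2+d^2+\frac{2(u^4+d^4)}{ud},\qquad s_T^*=\frac{2\sigma_*}{n_T}\Big(\sum_{t\le T}w_t^2\Big)^{1/2}\asymp\frac{\gamma_T}{\sqrt T}.$$

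**Theorem 3.** *Under Assumptions 1 and 2, conditionally on the data,*

$$\frac{\bar\theta_T^*-\theta^*-2b_T}{s_T^*}\Rightarrow N(0,1)\quad\text{in probability}.$$

The factor $2$ is $\mathbb EV_t^2$. Thus the unit variance of the multipliers, which calibrates the bootstrap in regular problems, doubles the bias here.

Let $C_T$ be the coverage probability of the basic interval, and let $A(p)=\liminf_{q\to\infty}q^2\|qp\|$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and fix $\alpha\in(0,1)$.*

*(i) With probability tending to one, the percentile interval contains neither $\theta^*$ nor $\bar\theta_T$, while $[q_-^*-\bar\gamma_T,\ q_+^*+\bar\gamma_T]$ contains $\theta^*$.*

*If Assumption 3 also holds, then:*

*(ii) $C_T\to0$ if $\beta<1/3$ or if $p$ is rational.*

*(iii) For $1/3<\beta<1/2$,*

$$C_T\to1\iff A(p)=\infty,\qquad\qquad \liminf_TC_T=0\iff A(p)=0.$$

We have $A(p)=\infty$ when the irrationality exponent of an irrational $p$ is below three. This includes almost every $p$ and, by Roth's theorem, every algebraic irrational. We have $A(p)=0$ when the exponent exceeds three, which holds on a residual set.

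**Example 2** (Continued). Take independent data, $\rho=2/3$ and $\beta=2/5$. The coverage of the basic interval tends to zero for $p=0.7$ and to one for $p=1/\sqrt2=0.707\ldots$

**Remark.** The widened interval in (i) can be used without knowing whether an atom is present. Liu, Chen and Shang assume $\beta<2\rho-1$, which gives $\bar\gamma_T=o(n_T^{-1/2})$. In their regular setting the widening therefore leaves the limiting coverage unchanged.

## 4 The Empirical Application Revisited

For a zero-inflated median, Theorems 1 and 3 predict the ordering $0<\bar\theta_T<q_-^*$, with gaps that increase as $p$ decreases. The published results for Sub-Metering 2, which has 70.11% zeros, show this ordering:

| Period | Estimate | Percentile interval |
|---|---|---|
| Morning | 0.0029 | (0.0033, 0.0045) |
| Afternoon | 0.0031 | (0.0037, 0.0054) |
| Evening | 0.0040 | (0.0042, 0.0071) |

The estimates for Sub-Metering 1, which has 91.75% zeros, are smaller, as predicted. The agreement is only qualitative: the midpoints above are 1.3 to 1.5 times the estimates, against a limiting ratio of 2. That application has periodic regressors and batches of only a few dozen observations.

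## 5 Conclusion and Future Works

At an atom, the bootstrap reproduces the bias of mini-batch SGD but generally misses the scale of its fluctuations. The first fact defeats the percentile interval. The second makes the coverage of the basic interval a question of arithmetic.

We have proved Theorem 2 only for independent data with the atom at the lower end of the support. Its extension to mixing data and interior atoms is open, as are the cases $\beta\ge1/2$ and $u=d$ and the case of several regressors.

# Supplement

Take $\theta^*=0$. We write $O(B^{-\infty})$ for a term smaller than every power of $B$. We use the martingale central limit theorem in this form: if the sum of conditional variances tends to a constant in probability and the Lindeberg condition holds, the limit is normal (Hall and Heyde, 1980, Corollary 3.1).

*Stage $B$* is the set of times with $B_t=B$. It starts at $t_B=\lceil B^{1/\beta}\rceil$ and has length $\ell_B\asymp B^{1/\beta-1}$, which exceeds $B$ by a power of $B$. Put $\bar w_B=w_{t_B}$ and $r_t=\gamma_t/\gamma_{t+1}-1$. Throughout stage $B$,

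$$w_t=\bar w_B(1+O(1/B)),\qquad r_t=\frac{\rho}{\beta B\ell_B}(1+O(1/B)).\tag{S.1}$$

Let $E_T=1+w_TB_T\log^2T$. Then $\sum_{B\le B_T}\bar w_B\log(B+1)\lesssim E_T$, and the total variations of $w_t$ and $w_tB_t$ up to time $T$ are $O(E_T)$. Assumption 2 gives $(\sum_{t\le T}w_t^2)^{1/2}\asymp w_T\sqrt T$ and $E_T=o(w_T\sqrt T)$.

## S.I Preliminary Lemmas

Fix one trajectory, with $U_t=1$ for the estimator and $U_t=V_t$ for the bootstrap. Put $x_t=\theta_{t-1}/\gamma_t$, $y_t=\theta_t/\gamma_t$ and $\iota_t=1\{x_t\ge0\}$.

Let $\mathbb Q_B$ be the law of $(\hat u_B,\hat d_B)$ conditioned on $|\hat u_B-u|+|\hat d_B-d|\le B^{-1/4}$. For a bounded, centered, stationary sequence with $\sum\phi^{1/2}(t)<\infty$, the $k$th absolute moment of a sum of $B$ terms is $O(B^{k/2})$ (Yokoyama, 1980). The excluded event therefore has probability $O(B^{-\infty})$.

The *reduced model* started at $t_0$ is

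$$y_t=x_t+U_t\big(u_t(1-\iota_t)-d_t\iota_t\big),\qquad x_{t+1}=y_t+r_ty_t1\{|y_t|\le\sqrt t\},\tag{S.2}$$

where the pairs $(u_t,d_t)\sim\mathbb Q_{B_t}$ are independent of each other, of the multipliers and of the bounded initial state. When $U_t=1$, we start it so that

$$-d-B_t^{-1/4}\le y_t<u+B_t^{-1/4},\qquad\text{and } y_t<u\text{ if }F(0-)=0.\tag{S.3}$$

**Lemma S.1.** *Almost surely, each actual trajectory eventually satisfies (S.2) with its own block statistics, and also (S.3) if $U_t=1$. It can be coupled with a reduced model so that the two agree for all $t\ge t_0$, with probability tending to one as $t_0\to\infty$.*

*Proof.* By the Borel–Cantelli lemma, for all large $t$ the block statistics lie in the conditioning event, $U_t\le2\log t$, and $\sum_{t<s\le t+\log^2t}U_s\ge\frac12\log^2t$. Each step is then directed toward the other side of zero, with length between $c\gamma_tU_t$ and $\gamma_tU_t$.

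Hence the iterate crosses zero infinitely often. A crossing at time $t$ overshoots by at most $2\gamma_t\log t$, and the next crossing follows within $\log^2t$ steps. Thus $y_t=O(\log t)$. Eventually the projection is inactive and $|\theta_t|<\delta$, which gives (S.2). If $U_t=1$, then (S.3) holds just after a crossing. It persists because $|y_t|$ decreases by at least a fixed amount at every step between crossings.

Block $t$ is separated from the earlier blocks of its trajectory by at least $B_{t-1}$ observations. Replacing the block statistics successively by independent ones with laws $\mathbb Q_{B_t}$ costs at most $\sum_{t\ge t_0}[\phi(B_{t-1})+O(B_t^{-\infty})]$ in total variation. ∎

The first $t_0$ terms contribute $O(1)$ to sums whose normalizations diverge. Statements about one trajectory can therefore be proved in the reduced model with $t_0$ large.

**Lemma S.2.** *We have $B^{-1/3}\lesssim v(B)\lesssim B$. The upper order is attained for rational $\kappa$, and the lower order when $\inf_qq\|q\kappa\|>0$. Moreover, $\limsup_T\bar v_T\asymp1/A(\kappa)$ in $[0,\infty]$.*

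*Proof.* The upper bound and all assertions for rational $\kappa$ are immediate. Let $\kappa$ be irrational and put $Q=B^{1/3}$. Dirichlet's theorem gives coprime $a,q$ with $1\le q\le Q$ and $|q\kappa-a|\le1/Q$. The term $k=q$ of $v(B)$ is at least $1/(2Q)$. We claim that

$$v(B)\lesssim\frac1{q^2\|q\kappa\|}.\tag{S.4}$$

The right side is at least $1/q$. Split the sum into three parts.

- If $k=jq\le Q/2$, then $\|k\kappa\|=j\|q\kappa\|$, and the term is at most $1/(2j^3q^2\|q\kappa\|)$.
- If $k\le Q/2$ and $q\nmid k$, then $\|k\kappa\|\ge\|ka/q\|/2$. These terms total $O(Qq/B)=O(1/q)$.
- Among $q$ consecutive integers $k\ge K$, only $O(1)$ of the points $k\kappa$ lie in any arc of length $1/q$. Such a run contributes $O(B/K^4+q/K^2)$. The runs beyond $Q/2$ total $O(1/q)$.

This proves (S.4). If $\inf_qq\|q\kappa\|>0$, then $q\gtrsim Q$ and so $v(B)\lesssim1/Q$. In general $q\to\infty$ with $B$, so $\limsup\bar v_T\lesssim1/A(\kappa)$.

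Conversely, for any $q$ put $B'=q^2/\|q\kappa\|$. Then $v(B)\ge1/(5q^2\|q\kappa\|)$ for $B'\le B\le2B'$. When $B_T=\lfloor2B'\rfloor$, these stages carry a fraction of the weight in $\bar v_T$ that is bounded below. ∎

## S.II Bias

**Proof of Theorem 1.** Write $\langle a_t\rangle=\sum_{t\le T}w_ta_t/\sum_{t\le T}w_t$. For bounded $a_t$, summation by parts shows that $\langle a_{t+1}-a_t\rangle$ and $\langle B_t(a_{t+1}-a_t)\rangle$ tend to zero.

Let $\xi_t=(u_t-u)(1-\iota_t)-(d_t-d)\iota_t$, so that $|\xi_t|\le B_t^{-1/4}$. By (S.3) we have $|x_t|<p$, and hence

$$y_t=x_t+u-p\iota_t+\xi_t=p\{x_t/p\}-d+\xi_t.$$

By Weyl's criterion, it suffices to show that $\langle z_t\rangle\to0$ in probability for $z_t=e(kx_t/p)$ and each integer $k\ne0$. This yields $\langle y_t\rangle\to p/2-d=(u-d)/2$. We have

$$z_{t+1}=z_t\,e(ku/p)\,e(k\xi_t/p)+O(1/t).$$

If $ku/p\notin\mathbb Z$, averaging gives $(e(ku/p)-1)\langle z_t\rangle\to0$.

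If $ku/p\in\mathbb Z$, a Taylor expansion gives

$$B_t\,\mathbb E(z_{t+1}-z_t\mid x_t)=-\frac{2\pi^2k^2}{p^2}\big(\sigma_-^2(1-\iota_t)+\sigma_+^2\iota_t\big)z_t+o(1).$$

The martingale part of $\langle B_t(z_{t+1}-z_t)\rangle$ has variance $O(B_T/T)$. Thus $\langle(\sigma_-^2(1-\iota_t)+\sigma_+^2\iota_t)z_t\rangle\to0$. Since $z_{t+1}-z_t\to0$, we also have

$$\langle(u-p\iota_t)z_t\rangle=\langle x_{t+1}z_{t+1}-x_tz_t\rangle+o(1)\to0.$$

Together these give $(d\sigma_-^2+u\sigma_+^2)\langle z_t\rangle\to0$, and Assumption 1(iii) completes the proof. ∎

## S.III Asymptotic Normality

**Outline.** Within a stage, the positions before the downward steps form, up to a slow drift, a random walk on a finite cyclic group. Lemmas S.3 and S.4 split the stage sum into a martingale and a function of the offset of the grid. Lemmas S.5 and S.6 treat the successive offsets as a second random walk.

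In this section we divide $x_t$ and $y_t$ by $\tau$. The recursion becomes

$$y_t=x_t+1-\iota_t\eta,\qquad x_{t+1}=(1+r_t)y_t,\qquad y_t<1,$$

with a fresh $\eta$ at each step. In stage $B$, the law of $\tau B\eta$ is $\mathrm{Bin}(B,p)$ up to $O(B^{-\infty})$ in total variation, and $\eta=\kappa+O(B^{-1/4})$. Put

$$m_B=1-\frac{\mathbb E\eta^2}{2\mathbb E\eta}=\frac{\mu_B}\tau+O(B^{-\infty}),\qquad \Delta_B=\sqrt{\ell_Bv(B)}+\frac{\ell_B}B.$$

Note that $\Delta_B/\ell_B\to0$. Write $\tau B=L/q_B$ in lowest terms, so that $q_B$ is bounded, $L=L_B\asymp B$ and $L\eta\in\mathbb Z$. A *cell* is an arc $[i/L,(i+1)/L)$ of $\mathbb R/\mathbb Z$. Let $\psi(x)=\{x\}-\frac12$ and $\mathcal Pf(x)=\mathbb Ef(x-\eta)$. Let $S_j$ denote the partial sums of independent copies of $\eta$.

**Lemma S.3.** *There is a function $H_B$ on the circle, constant on cells, with properties (i)–(iii). In addition, (iv) holds.*

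*(i) $H_B(x)-\mathcal PH_B(x)=\psi(x)-\psi(Lx)/L$, and $|H_B(x+1/L)-H_B(x)|\lesssim1$.*

*(ii) The function $\Gamma_B=\mathcal P(H_B^2)-(\mathcal PH_B)^2$ has integral $\sigma_B^2\asymp v(B)$.*

*(iii) $\sup|H_B|\lesssim\sqrt{Bv(B)}$ and $\sup|H_{B+1}-H_B|\lesssim\log B+\sqrt{v(B)}$.*

*(iv) Fix a cell and numbers $z_j$. Among any $n$ consecutive indices $j$, the number $N$ with $z_j-S_j$ in that cell satisfies $\mathbb E(N-n/L)^2\lesssim1+n/B$.*

*Proof.* Let $k$ range over the nonzero integers in $(-L/2,L/2]$. Put $\lambda_k=\mathbb Ee(-k\eta)$ and $h_k=1/(1-\lambda_k)$. The binomial characteristic function gives

$$1-|\lambda_k|\asymp\min(1,\,B\|kq_B/L\|^2).$$

Multiplication by $q_B$ permutes the nonzero residues modulo $L$, so

$$\sum_k|h_k|\le\sum_k(1-|\lambda_k|)^{-1}\lesssim B.\tag{S.5}$$

Also $|h_k|\lesssim1$ for $\sqrt B<|k|\le L/(2q_B)$. For $|k|\le\sqrt B$ we have $\lambda_k=e(-k\kappa)+O(k^2/B)$, and therefore

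$$1-|\lambda_k|^2\asymp k^2/B,\qquad|1-\lambda_k|\asymp\|k\kappa\|+k^2/B.\tag{S.6}$$

(i) Put $[x]=\lfloor Lx\rfloor/L$. The discrete Fourier expansion of $\psi(x)-\psi(Lx)/L$ is $\sum_kc_ke(k[x])$, where

$$c_k=\frac1{L(e(-k/L)-1)}=-\frac1{2\pi ik}+O(1/L),\qquad|c_k|\asymp1/|k|.$$

Set $H_B(x)=\sum_kc_kh_ke(k[x])$. It solves the stated equation, and its increment across a cell is at most $L^{-1}\sum_k|h_k|\lesssim1$.

(ii) By Parseval's identity, $\sigma_B^2=\sum_k|c_kh_k|^2(1-|\lambda_k|^2)$. By (S.6), the terms with $|k|\le\sqrt B$ are comparable to those of $v(B)$. Since $|h_k|^2(1-|\lambda_k|^2)\le2|h_k|$, the other terms total $O(B^{-1/2})$, as does the tail of $v(B)$. This is $o(v(B))$ by Lemma S.2.

(iii) The same bounds give, uniformly in $x$,

$$H_B(x)=-\sum_{0<|k|\le\sqrt B}\frac{h_ke(kx)}{2\pi ik}+O(\log B).$$

By (S.6) and the Cauchy–Schwarz inequality, $\sum_{0<|k|\le\sqrt B}|h_k/k|\lesssim\sqrt{Bv(B)}$. This proves the first bound.

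Couple the binomials of sizes $B$ and $B+1$ by adding one trial. The two versions of $\eta-\kappa$ are centered, have variance $O(1/B)$ and differ by $O(1/B)$. Hence $\lambda_k$ changes by $O(k^2B^{-3/2})$. For $|k|\le\sqrt B$, (S.6) then shows that $h_k$ changes by $O(|h_k|/\sqrt B)$. This proves the second bound.

(iv) From any starting point, the probability of a given cell after $j$ steps differs from $1/L$ by at most $\epsilon_j=L^{-1}\sum_k|\lambda_k|^j$. By (S.5), $\sum_{j\ge0}\epsilon_j\lesssim1$. Expanding the square bounds it by $2\sum_{j\le j'}(2/L+\epsilon_j)\epsilon_{j'-j}\lesssim1+n/B$. ∎

Fix a stage, write $\ell=\ell_B$, and label its steps $i=0,\dots,\ell-1$. Let $J_i$ count the downward steps before step $i$. The values $\eta_1,\eta_2,\dots$ used in those steps, continued by independent copies, are i.i.d. Let $S_j$ be their partial sums. Then

$$x_i=x_0+i+\delta_i-S_{J_i},\qquad\delta_i=\sum_{i'<i}r_{i'}y_{i'}=O(1/B).\tag{S.7}$$

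In particular, $S_{J_i}=i+O(1)$. Define

$$\bar\delta_j=\frac{\chi\kappa j}{\tau B\ell},\qquad X_j=x_0+\bar\delta_j-S_j,\qquad M^B_n=\sum_{j<n}\big[H_B(X_j-\eta_{j+1})-\mathcal PH_B(X_j)\big].$$

The offset of the grid is $\omega_B=\tau B(x_{t_B}-t_B)\bmod1$. Finally, put

$$\Sigma_i=\sum_{i'<i}(y_{i'}-m_B),\qquad f_B(\omega)=\int_0^1\psi\big(q_B(\omega+\chi s)\big)\,ds.$$

**Lemma S.4.** *We have $\|\max_{i\le\ell}|\Sigma_i|\|_2\lesssim\Delta_B$ and $\|\tau B\delta_\ell-\chi\|_2\lesssim\Delta_B/\ell$. Moreover,*

$$\Sigma_\ell=\kappa M^B_{J_\ell}+\frac\ell Lf_B(\omega_B)+\kappa\big[H_B(x_{t_B})-H_B(x_{t_{B+1}})\big]+\sum_{i<\ell}\zeta_i+R_B,$$

*where the $\zeta_i$ are martingale differences of variance $O(1/B)$, and $\mathbb E|R_B|\lesssim1+\Delta_B(\log B)/B$.*

*Proof.* We condition on $x_0$ and proceed in three steps.

**Step 1: two identities.** Let $a(x)=x(x-1)/2-m_Bx$. For $y=x+1-\iota\eta$, direct expansion gives

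$$x-m_B=a(y)-a(x)+\iota\big[\eta(x-\tfrac12)+(1-m_B)\eta-\tfrac12\eta^2\big].$$

The bracket has mean $(x-\frac12)\mathbb E\eta$ and variance $O(1/B)$. Summing and telescoping, we obtain uniformly in $i\le\ell$

$$\Sigma_i=\kappa\sum_{i'<i}\iota_{i'}(x_{i'}-\tfrac12)+\sum_{i'<i}\zeta_{i'}+O(1).\tag{S.8}$$

The points $X_{j+1}$ and $X_j-\eta_{j+1}$ lie in the same cell unless $\lfloor L(x_0+\bar\delta_j)\rfloor$ changes. This happens for $O(1)$ indices $j\le\ell$. Lemma S.3(i) therefore gives, for $n\le\ell$,

$$\sum_{j<n}\psi(X_j)=M^B_n+H_B(X_0)-H_B(X_n)+\frac1L\sum_{j<n}\psi\big(L(x_0+\bar\delta_j)\big)+O(1).\tag{S.9}$$

By Lemma S.3(ii) and (iv), $\mathbb E(M_\ell^B)^2\lesssim\ell v(B)$. Doob's inequality and Lemma S.3(iii) show that the maximum modulus of (S.9) has $L^2$ norm $O(\Delta_B)$.

**Step 2: a first comparison.** For a large constant $C$, put

$$\varepsilon=B\max_{i\le\ell}|\delta_i-\bar\delta_{J_i}|+C/\ell,\qquad N(s)=\#\{j\le\ell:\|X_j\|\le s/B\}.$$

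The variable $\varepsilon$ is bounded. At a downward step, $0\le x_i<1+C/(B\ell)$ and $x_i\equiv X_{J_i}+\delta_i-\bar\delta_{J_i}\pmod1$. Hence $|x_i-\{X_{J_i}\}|\le\varepsilon/B$ unless $\|X_{J_i}\|\le\varepsilon/B$, and

$$\sum_{i<\ell}\iota_i\big|x_i-\tfrac12-\psi(X_{J_i})\big|\le\ell\varepsilon/B+2N(\varepsilon).\tag{S.10}$$

By Lemma S.3(iv), the right side has $L^2$ norm $O(\ell/B)$. Together with (S.8) and (S.9), this proves the bound on $\max|\Sigma_i|$.

Since $\tau\rho m_B/\beta=\chi+O(1/B)$, (S.1) now gives

$$\tau B\delta_i=\chi i/\ell+O(|\Sigma_i|/\ell+1/B).$$

This proves the second assertion. Also $\max_i|i-\kappa J_i|\le\max_{j\le\ell}|S_j-\kappa j|+O(1)$ has $L^2$ norm $O(\sqrt{\ell/B})$. Consequently $\|\varepsilon\|_2\lesssim\Delta_B/\ell$.

**Step 3: a sharper comparison.** Let $s$ be bounded and deterministic. The event $\|X_j\|\le s/B$ puts $X_j$ in one of $O(1)$ cells, and it forces $\|L(x_0+\bar\delta_j)\|\le sL/B$. Since $\chi\ne0$, the latter confines $j$ to $O(1)$ deterministic intervals of length $O(1+s\ell)$. Lemma S.3(iv) yields $\|N(s)\|_2\lesssim1+s\ell/B$.

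Split the range of $\varepsilon$ at the $O(\log B)$ points $2^k\Delta_B/\ell$, $k\ge0$. The Cauchy–Schwarz and Chebyshev inequalities give

$$\mathbb EN(\varepsilon)\lesssim\sum_{k\le C\log B}2^{-k}\big(1+2^k\Delta_B/B\big)\lesssim1+\Delta_B(\log B)/B.$$

So (S.10) can be absorbed into $R_B$. Take $n=J_\ell$ in (S.9). Lemma S.3(i) gives $H_B(X_{J_\ell})=H_B(x_\ell)+O(1)$. The last sum in (S.9) is a Riemann sum for a function of bounded variation, and it equals $(\ell/\kappa)f_B(\omega_B)+O(1+|J_\ell-\ell/\kappa|)$. Substitution in (S.8) completes the proof. ∎

Let $\ell_B'=\lceil B\log^2B\rceil=o(\ell_B)$. Let $\mathcal G_B$ be the history just before the last $\ell_B'$ steps of stage $B$.

**Lemma S.5.** *For bounded Lipschitz $f$,*

$$\mathbb E[f(x_{t_{B+1}})\mid\mathcal G_B]=\frac1\kappa\int_0^\kappa f(1-s)\,ds+O(\|f\|_{\rm Lip}/B).$$

*Proof.* Restart the labels in (S.7) at the first of these $\ell'_B$ steps. The sequence $z_i=x_0+i+\delta_i$ increases, and $y_i=z_i+1-S_{J_{i+1}}$. Since $y_i<1$, we have $S_{J_{i+1}}>z_i$. Since the latest downward step began at a nonnegative position, $S_{J_{i+1}-1}\le z_i$. Thus $1-y_i$ is the overshoot of the renewal process $(S_j)$ over the level $z_i$.

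The final level is within $C/B$ of $z=x_0+\ell'_B-1$. The overshoots over these two levels differ by $O(1/B)$ unless a renewal falls within $C/B$ of $z$.

At a cost $O(B^{-\infty})$, regard $\tau BS_j$ as the number of successes in $jB$ Bernoulli$(p)$ trials. Let $\mathsf T_k$ be the time of success number $k+1$, which is a sum of independent geometric variables. Fourier inversion modulo $B$ gives

$$\sum_j\mathbb P(\tau BS_j=k)=\frac{\mathbb P(\mathsf T_k\equiv1\bmod B)}p=\frac1{pB}\Big[1+O\Big(\sum_{r=1}^{B-1}e^{-ck\|r/B\|^2}\Big)\Big].$$

For $k=\tau Bz+O(B)$, the error is $O(B^{-\infty})$. So a renewal falls within $C/B$ of $z$ with probability $O(1/B)$.

Decompose according to the preceding renewal. The first value of $\tau BS_j$ above $\lfloor\tau Bz\rfloor$ then exceeds it by $r$ with probability $(1+O(B^{-\infty}))\,\mathbb P(\tau B\eta\ge r)/(pB)$. The required expectation is therefore

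$$\kappa^{-1}\mathbb E\int_0^\eta f(1-s)\,ds+O(\|f\|_{\rm Lip}/B).$$

Expand the integral around $\eta=\kappa$ and use $\operatorname{Var}\eta=O(1/B)$. ∎

Since $\tau BS_j$ is an integer, (S.7) gives $\omega_{B+1}\equiv\omega_B+\tau B\delta_\ell+\tau(x_{t_{B+1}}-t_{B+1})\pmod 1$. Define

$$K_Bf(\omega)=\frac1p\int_0^pf(\omega+\chi+\tau-\tau t_{B+1}-s)\,ds.$$

Lemmas S.4 and S.5 show that, for Lipschitz $f$ on the circle,

$$\mathbb E\big|\mathbb E[f(\omega_{B+1})\mid\mathcal G_B]-K_Bf(\omega_B)\big|\lesssim\|f\|_{\rm Lip}\Delta_B/\ell_B.\tag{S.11}$$

**Lemma S.6.** *Let $F_B$ be functions on the circle with integral zero and $\|F_B\|_{\rm Lip}\lesssim a_B$, where $a_B$ is comparable to a power of $B$. There are functions $G_B$ with the same two properties such that $F_B=G_B-K_BG_{B+1}$. With $D_B=G_{B+1}(\omega_{B+1})-\mathbb E[G_{B+1}(\omega_{B+1})\mid\mathcal G_B]$,*

$$\mathbb E\Big|\sum_{B<B_T}\big(F_B(\omega_B)-D_B\big)\Big|\lesssim1+a_{B_T}+\sum_{B<B_T}a_B\Delta_B/\ell_B.$$

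*Proof.* Up to a rotation, $K_B$ is convolution with the uniform law on an arc of length $p$. A fixed convolution power of this law has a density bounded below on the circle. Products of the $K_B$ therefore contract functions of integral zero geometrically in the supremum norm, and the same applies to their derivatives. Take $G_B=F_B+\sum_{i\ge1}K_B\cdots K_{B+i-1}F_{B+i}$, telescope, and apply (S.11). ∎

**Proof of Theorem 2.** Put $a_B=\bar w_B\ell_B/B\asymp B^{(1-\rho)/\beta-1}$. We have $v(B')\asymp v(B)$ for $B/2\le B'\le B$. Together with Assumption 2, this gives $\sum a_B^2=\infty$ and

$$\Omega_T^2:=\sum_{B<B_T}\bar w_B^2\Delta_B^2\asymp w_T^2\big(T\bar v_T+T^2B_T^{-3}\big)\to\infty,\qquad\max_{B\le B_T}\bar w_B\Delta_B=o(\Omega_T).$$

By the Cauchy–Schwarz inequality,

$$\sum_{B<B_T}\bar w_B\epsilon_B\Delta_B=o(\Omega_T)\quad\text{whenever }\sum_B\epsilon_B^2<\infty.\tag{S.12}$$

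**Step 1: reduction to a martingale.** Apply Lemma S.4 to every complete stage, and apply Lemma S.6 to $F_B=\bar w_B(\ell_B/L_B)f_B$. The error terms are controlled as follows.

- The last, possibly incomplete, stage contributes $o_P(\Omega_T)$.
- By (S.1) and summation by parts, replacing $w_t$ with $\bar w_B$ costs $O(\bar w_B\Delta_B/B)$ in mean per stage. Lemma S.6 has an error of the same order, plus $O(1+a_{B_T})$.
- The $H_B$ terms telescope. By Lemma S.3(iii), each junction costs $O(\bar w_B(\log B+\Delta_B/\sqrt{\ell_B}))$, and the two end terms are $o(\Omega_T)$.
- The $\zeta$ terms have total variance $O(\sum\bar w_B^2\ell_B/B)=o(\Omega_T^2)$.

Since $\sum1/\ell_B<\infty$, (S.12) and the bound on $R_B$ give

$$\sum_{t\le T}w_t(y_t-m_{B_t})=\sum_{B<B_T}\big(\kappa\bar w_BM^B_{J_\ell}+D_B\big)+o_P(\Omega_T)+O_P(E_T).\tag{S.13}$$

**Step 2: the resonant variance.** The predictable variation of $M^B_n$ is $\sum_{j<n}\Gamma_B(X_j)$. For deterministic $n\le\ell$, Lemma S.3(iv) shows that it differs from $n\sigma_B^2$ by $O(L\sigma_B^2\sqrt{\ell/B})=o(\ell\sigma_B^2)$ in mean.

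Both $J_\ell$ and $J_{\ell-\ell'}$ lie between deterministic bounds of the form $(1+o(1))\ell/\kappa$. By monotonicity, the predictable variations at both times are $\ell\sigma_B^2/\kappa+o(\ell\sigma_B^2)$ in mean. In particular, we may replace $J_\ell$ by $J_{\ell-\ell'}$ in (S.13).

**Step 3: the grid variance.** Let $\Lambda_B=K_B(G_{B+1}^2)-(K_BG_{B+1})^2$. By (S.11), $\mathbb E(D_B^2\mid\mathcal G_B)=\Lambda_B(\omega_B)+o(a_B^2)$ in mean. Apply Lemma S.6 to $\Lambda_B-\int\Lambda_B$, with $a_B^2$ in place of $a_B$. The resulting martingale has variance $O(\sum a_B^4)$, so

$$\sum_{B<B_T}\mathbb E(D_B^2\mid\mathcal G_B)=\sum_{B<B_T}\int\Lambda_B+o_P\Big(\sum_{B<B_T}a_B^2\Big).$$

On nonconstant Fourier modes, the multipliers of $K_B$ have modulus at most $\sup_{k\ne0}|\sin(\pi kp)/(\pi kp)|<1$. Hence $\int\Lambda_B\asymp\|G_{B+1}\|_2^2$.

When $\tau B$ is an integer, the first Fourier coefficient of $f_B$ has modulus $|e(\chi)-1|/(4\pi^2|\chi|)>0$. For these $B$, which form an arithmetic progression, $\|G_B\|_2+\|G_{B+1}\|_2\ge\|F_B\|_2\gtrsim a_B$. It follows that $\sum\int\Lambda_B\asymp\sum a_B^2$.

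**Step 4: conclusion.** In each stage, list the increments of $\kappa\bar w_BM^B_{J_i}$ for $i\le\ell-\ell'$, followed by $D_B$. These form one martingale difference sequence, with increments uniformly $o(\Omega_T)$. Its predictable variation is $\Xi_T^2(1+o_P(1))$, where

$$\Xi_T^2=\sum_{B<B_T}\Big(\kappa\bar w_B^2\ell_B\sigma_B^2+\int\Lambda_B\Big)\asymp\Omega_T^2.$$

Changing $t_0$ changes $\Xi_T^2$ only by a constant. The martingale divided by $\Xi_T$ is asymptotically standard normal.

The two trajectories are independent under Assumption 3. Thus (S.13) proves the theorem with $s_T=\sqrt2\,\tau\,\Xi_T/n_T$, because $E_T/n_T=O(\tilde s_T)+o(s_T)$. The last sentence of the theorem follows from Lemma S.2. ∎

## S.IV Proofs of Theorems 3 and 4

We return to the scaling in (S.2). Put $h(x)=u$ for $x<0$ and $h(x)=-d$ for $x\ge0$. Let $P$ be the kernel of $x\mapsto x+Vh(x)$, and let $P_B$ be the corresponding kernel with $(u,d)$ drawn from $\mathbb Q_B$.

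Let $U$ and $D$ be independent copies of the upward and downward step lengths. The density proportional to $\mathbb P(U>x)$ for $x\ge0$, and to $\mathbb P(D\ge-x)$ for $x<0$, is invariant. For $x\ge0$ this is the identity

$$\mathbb P(U>x+D)+\mathbb P(x<U\le x+D)=\mathbb P(U>x),$$

and the other side is symmetric. The invariant mean is $(\mathbb EU^2-\mathbb ED^2)/(2\mathbb EU+2\mathbb ED)$. Since $\mathbb EV=1$ and $\mathbb EV^2=2$, this equals $2\mu_B+O(B^{-\infty})$ for $P_B$. The invariant law $\pi$ of $P$ has mean $m=u-d$.

For $0<a\le1/2$ and all step parameters in $[c,1]$, one step maps $e^{a|x|}$ to at most $(1+ac)^{-1}e^{a|x|}+2$ in expectation. So (S.2) implies

$$\sup_t\mathbb E\big(e^{|x_t|/2}+e^{|y_t|/2}\big)<\infty,\tag{S.14}$$

also conditionally on the step parameters.

From any compact set, two steps of $P$ give a density bounded below on $(0,1)$. This minorization and the drift bound imply that $P^n\to\pi$ geometrically in the operator norm associated with $\|f\|_W=\sup|f|/W$, where $W(x)=e^{|x|/16}$ (Meyn and Tweedie, 2009, Theorem 16.0.1).

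**Lemma S.7.** *The chain $(x,x')\mapsto(x+Vh(x),\,x'+Vh(x'))$ has only one invariant probability, the copy of $\pi$ on the diagonal.*

*Proof.* Let $\nu$ be invariant. Let $\mathcal S$ be the set of pairs with one coordinate $x_-<0$ and the other $x_+\ge0$. Such a pair meets when $V=V_0=(x_+-x_-)/p$, at the point $(dx_-+ux_+)/p$. Let $\mathcal S_0\subset\mathcal S$ be the set where this point is zero.

Start in $\mathcal S\setminus\mathcal S_0$ and let $n$ be large. With probability at least $c/n$, where $c>0$ depends on the starting point, one step puts both coordinates on the same side within distance $\min(u,d)/(2n)$. They keep this distance until they are separated again, which has probability at most $1/(2n)$ per step. The return time to $\mathcal S$ thus exceeds $n$ with probability at least $c/(2n)$, and has infinite mean. By Kac's formula, the integral of the mean return time over $\mathcal S$ is at most one. Hence $\nu(\mathcal S\setminus\mathcal S_0)=0$.

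From $\mathcal S_0$, any $V>V_0$ leads to a pair in $\mathcal S$ with meeting point $(u-d)(V-V_0)\ne0$. So $\nu(\mathcal S_0)=0$. Every off-diagonal pair outside $\mathcal S$ enters $\mathcal S$ with positive probability. Therefore $\nu$ is carried by the diagonal, where it must equal $\pi$. ∎

**Proof of Theorem 3.**

**Step 1: the Poisson equation.** Define

$$G(x)=\begin{cases}(x^2/2-mx)/d,&x\ge0,\\ p-(x^2/2-mx)/u,&x<0,\end{cases}\qquad g(x)=G(x)+x-m.$$

Direct integration gives $Pg=G$, $\int(x-m)^2d\pi=u^2+d^2$ and $\int(x-m)G\,d\pi=(u^4+d^4)/(ud)$. Thus $\Psi(x,V)=g(x+Vh(x))-G(x)$ is centered for each $x$, and $\int\mathbb E\Psi(x,V)^2\,d\pi=\sigma_*^2$.

The operator $I-P+\pi$ is invertible in the norm $\|\cdot\|_W$. Moreover $P_B\to P$ in operator norm, because the step densities converge in $L^1(W\,dx)$. Applying $(I-P_B+\pi)^{-1}$ to the identity function gives solutions of

$$g_B(x)-P_Bg_B(x)=x-2\mu_B+O(B^{-\infty}).$$

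The constant on the right is identified by integrating against the invariant law of $P_B$. After adding constants, $\|g_B-g\|_W\to0$. Differentiating the convolution with the exponential density shows that $|g_B'|\lesssim W$ on each half-line.

**Step 2: expansion.** Work in the reduced model. The points $x_{t+1}$ and $y_t$ lie on the same half-line, so (S.14) gives $\mathbb E|g_B(x_{t+1})-g_B(y_t)|\lesssim1/t$. Summation by parts within each stage yields

$$\sum_{t\le T}w_t(y_t-2\mu_{B_t})=\sum_{t\le T}w_t\big[g_{B_t}(y_t)-P_{B_t}g_{B_t}(x_t)\big]+O_P(E_T).$$

The points $y_t$ and $x_t+V_th(x_t)$ differ by at most $V_tB_t^{-1/4}$. They lie on different half-lines with probability tending to zero. By (S.14), the bracket differs from $\Psi(x_t,V_t)$ by a martingale difference that tends to zero in $L^2$. Lemma S.1 transfers this to each actual trajectory, and so

$$n_T(\bar\theta_T^*-2b_T)=\sum_{t\le T}w_t\big[\Psi(x_t^a,V_t)+\Psi(x_t^b,V_t)\big]+o_P(w_T\sqrt T).\tag{S.15}$$

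**Step 3: the conditional limit.** Fix a data sequence whose block statistics tend to $(u,d)$, as almost all do. The sum in (S.15) is then a martingale in the multipliers. By Lemma S.1, we may assume that both coordinates follow (S.2) from a large time on.

Let $\nu_T$ be the empirical distribution of the pairs $(x_t^a,x_t^b)$, with weights proportional to $w_t^2$. These random measures are tight by (S.14). Each coordinate has a bounded conditional density, so any subsequential limit almost surely gives no mass to the axes.

Let $P_2$ be the kernel in Lemma S.7. For bounded Lipschitz $f$, summation by parts and orthogonality of martingale differences give $\nu_T(P_2f-f)\to0$ in probability. Since $P_2f$ is continuous off the axes, every subsequential limit is almost surely invariant. Lemma S.7 shows that $\nu_T$ converges in probability to the diagonal copy of $\pi$.

The conditional variance of the bracket in (S.15) is continuous off the axes and grows polynomially. By (S.14), the predictable variation is $(4\sigma_*^2+o_P(1))\sum w_t^2$. Fourth moments are bounded and $\sum w_t^4=o((\sum w_t^2)^2)$, so the martingale central limit theorem applies. The remainder in (S.15) is conditionally negligible in probability, by Markov's inequality. ∎

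**Proof of Theorem 4.** Let $z$ be the standard normal quantile of order $1-\alpha/2$. Theorem 3 gives

$$q_\pm^*=2b_T\pm(z+o_P(1))s_T^*=(u-d+o_P(1))\bar\gamma_T.$$

Since $0<|u-d|<1$, part (i) follows from Theorem 1.

The basic interval covers zero exactly when $2(\bar\theta_T-b_T)$ lies between $q_-^*-2b_T$ and $q_+^*-2b_T$. Note that $\tilde s_T=o(s_T^*)$. Take any subsequence on which $s_T/s_T^*$ converges in $[0,\infty]$. If the limit is positive, apply the normal limit in Theorem 2. If it is zero, apply the $O_P$ bound. In both cases

$$C_T=\mathbb P\Big(|N(0,1)|\le\frac{zs_T^*}{2s_T}\Big)+o(1),\qquad\Big(\frac{s_T}{s_T^*}\Big)^2\asymp\bar v_T+T^{1-3\beta},$$

so this holds along the whole sequence.

Write $\tau=a/b$ with positive integers $a,b$. Then $\|qa\kappa\|\le b\|qp\|$ and $\|qbp\|\le a\|q\kappa\|$, so $A(p)\asymp A(\kappa)$. Parts (ii) and (iii) now follow from Lemma S.2. ∎
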